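\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Om}[1]{\Omega^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Likelihood, Frequencies, and Population Size:\\ Learning Projective Models from Sub-Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational models are often learned from a sub-network and then applied to a larger population. Projectivity alone does not ensure that the model learned from the part resembles the model that would be learned from the whole. This paper shows that it does when the likelihood is maximized over all projective models. For every signature and every world of size $n$, every maximizer reproduces the size-$k$ substructure frequencies of that world. The error is at most $\log\frac{n^k}{n(n-1)\cdots(n-k+1)}$ in relative entropy, which is sharp. In total variation it is $O(k^5\log^3 n/n)$, which for fixed $k\geq2$ is sharp up to the logarithms. Maximum likelihood learning from a random sub-network is therefore consistent and nearly unbiased, with no regularization and no assumption on the origin of the network. We also find the size up to which all queries can be learned simultaneously, and show that no learner outperforms maximum likelihood in this respect. For graphs, the results say that every maximizer of the induced density of a large graph $H$ has nearly the subgraph densities of $H$.
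\end{abstract}

\section{Introduction}

For i.i.d.\ categorical data, unrestricted maximum likelihood returns the observed frequencies. An estimate from a random sub-sample is therefore unbiased for the estimate from the full data. For relational data, the natural counterpart of the class of all i.i.d.\ models is the class of all \emph{projective} models, whose predictions about a group of entities do not depend on the population size. Here there is no known formula for the maximum likelihood estimate. For a single undirected edge relation, finding it is the \emph{inducibility} problem of extremal graph theory, which is unsolved even for some very small graphs.

Jaeger and Schulte (2018) asked how the estimate learned from a random sub-network is related to the estimate that the whole network would give. They formulated an unbiasedness condition and a consistency condition, and showed that both can fail in a projective parametric family. They proved the consistency condition for log-likelihoods that are linear and separable in substructure counts, and pointed out that latent relations destroy this form. Yet latent variables are exactly what is needed to represent projective models in general (Jaeger and Schulte 2020).

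We answer the question for the class of all projective models. After fixing the framework (Sections~\ref{sec:background} and~\ref{sec:ml}), we prove three things.

(1) Every maximum likelihood model matches the substructure frequencies of its training world, within a sharp relative entropy bound (Section~\ref{sec:consistency}). This yields the consistency condition, up to an error $m^2/n$ for samples of size $m\leq n/2$ from a population of size $n$.

(2) On queries of a fixed size, the match holds within $O(\log^3n/n)$ (Section~\ref{sec:bias}). This yields the unbiasedness condition up to an error $O(\log^3m/m)$, far below the usual sampling error $m^{-1/2}$.

(3) There is a sharp threshold for the sample size needed to learn all queries of size $k$ at once, and maximum likelihood attains it (Section~\ref{sec:learning}).

The bounds in (1) and (2) hold for every world, and their constants do not depend on the signature.

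\paragraph{Related Work.}
Guarantees for relational likelihood learning have been obtained by restricting the model class. Examples are projective exponential families (Shalizi and Rinaldo 2013), block models with a fixed number of classes (Bickel et al.\ 2013), block approximations of smooth graphons (Wolfe and Olhede 2013), and functional lifted Bayesian networks (Weitk\"amper 2022). Closest to our setting are Ku\v{z}elka et al.\ (2018), who also sample from an arbitrary large world. They match frequencies through exponential family duality, and construct expansions of a world that preserve its frequencies up to $O(1/n)$. It is thus known that \emph{some} projective model nearly matches the frequencies. We show that all likelihood maximizers do.

Inducibility was introduced by Pippenger and Golumbic (1975). The structure of maximizers has been studied for large blow-ups (Hatami, Hirst, and Norine 2014), for random graphs (Yuster 2019), and for individual small graphs (Bodn\'ar et al.\ 2026). We know of no earlier theorem that locates the maximizers for all large graphs. A statistical precedent is the theorem of Kiefer and Wolfowitz (1976) that, under regularity conditions, the maximum likelihood concave distribution function is within $o(n^{-1/2})$ of the empirical one.

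Several ideas in the proofs are borrowed. Lemma~\ref{lem:em} is the standard ascent inequality behind the EM algorithm (cf.\ Baum and Eagon 1967; Csisz\'ar 1984). Chao and Yu (2024) study maxima of hypergraph Lagrangians through the entropy of a random edge, and conditioning on a few coordinates is familiar from correlation rounding (Raghavendra and Tan 2012). The fingerprints of Lemma~\ref{lem:finger} are inspired by the container method (Balogh, Morris, and Samotij 2015; Saxton and Thomason 2015), especially its probabilistic form (Nenadov 2024).

\section{Background}
\label{sec:background}

Fix a finite relational signature in which all arities are at least one. Let $[n]=\{1,\dots,n\}$, and let $\Om n$ be the set of \emph{worlds} with domain $[n]$, that is, truth assignments to the ground atoms over $[n]$. A \emph{query} of size $k$ is a set $A\subseteq\Om k$.

Let $M$ be a world with a finite domain $X$, and let $x\in X^j$, with repetitions allowed. We write $M[x]\in\Om j$ for the world in which $r(i_1,\dots,i_a)$ is true iff $r(x_{i_1},\dots,x_{i_a})$ is true in $M$. Thus
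\begin{equation}\label{eq:compose}
(M[x])[i_1,\dots,i_k]=M[x_{i_1},\dots,x_{i_k}].
\end{equation}
For $\omega\in\Om n$ and $k\le n$, the \emph{frequency distribution} $P^{(k)}_\omega$ is the law of $\omega[i]$ for a uniformly random injective tuple $i\in[n]^k$. Drawing from it is \emph{induced subgraph sampling}.

\begin{definition}[Jaeger and Schulte 2018]
A \emph{projective model} is a family $Q=(Q^{(n)})_{n\geq1}$ of distributions on the sets $\Om n$, such that isomorphic worlds have equal probability and the marginal of $Q^{(n)}$ on $[m]$ is $Q^{(m)}$ for all $m\le n$.
\end{definition}

We omit the superscript when the argument determines it. A projective model is \emph{dissociated} if the sub-worlds on disjoint sets of elements are independent.

Logarithms are natural, $D$ is relative entropy, and $\TV(p,q)=\max_A|p(A)-q(A)|$. We use the chain rule, the data processing inequality and the lower semicontinuity of $D$. We also use Pinsker's inequality $\TV(p,q)\le\sqrt{\KL pq/2}$ and the Hellinger bound $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le\KL pq$. The point mass at $y$ is $\mathbf 1_y$, the $j$-fold product of a distribution $\lambda$ is $\lambda^j$, and $e_x=\frac1j\sum_i\mathbf 1_{x_i}$ is the empirical distribution of $x\in X^j$.

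With $(n)_k=n(n-1)\cdots(n-k+1)$, put
\[
b(n,k)=\log\frac{n^k}{(n)_k}=\sum_{s=0}^{k-1}\log\frac n{n-s}.
\]
A uniformly random tuple in $[n]^k$ is injective with probability $e^{-b(n,k)}\ge1-k^2/(2n)$. For $k\le n/2$ we have $b(n,k)\le k^2/n$.

\subsection{Blow-up Models}

\begin{definition}
For a world $M$ on $X$ and a distribution $\lambda$ on $X$, the \emph{blow-up model} $B_{M,\lambda}$ takes $B^{(j)}_{M,\lambda}$ to be the law of $M[x]$ for $x\sim\lambda^j$. For uniform $\lambda$ we write $B_M$.
\end{definition}

Blow-up models are projective and dissociated. Conditioning on injectivity shows that
\begin{equation}\label{eq:birthday}
\TV(B^{(k)}_\omega,P^{(k)}_\omega)\le k^2/(2n)\qquad(\omega\in\Om n).
\end{equation}
The following standard observation reduces questions about projective models to blow-up models.

\begin{lemma}\label{lem:approx}
Let $Q$ be projective, $j\le N$, and $M\sim Q^{(N)}$. Then $\E B_M^{(j)}\ge e^{-b(N,j)}Q^{(j)}$ pointwise, and hence $\TV(\E B^{(j)}_M,Q^{(j)})\le j^2/(2N)$. If $Q$ is dissociated, then $B_M^{(j)}\to Q^{(j)}$ in probability as $N\to\infty$.
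\end{lemma}

\begin{proof}
For each injective $x\in[N]^j$ the world $M[x]$ has law $Q^{(j)}$. This gives the first claim. For the second, $\E[B_M(\eta)^2]$ is the probability that both halves of a random $2j$-tuple yield $\eta\in\Om j$. By the first claim and dissociation it tends to $Q(\eta)^2$, so the variance of $B_M(\eta)$ tends to zero.
\end{proof}

\section{Projectivity and Maximum Likelihood}
\label{sec:ml}

For $\omega\in\Om n$, let $L(\omega)$ be the maximum of $Q(\omega)$ over all projective models $Q$. The maximum exists because these models form a closed subset of a product of simplices. It is positive because $B_\omega(\omega)\ge n^{-n}$.

\begin{definition}
The \emph{slack} of a projective model $Q$ for $\omega$ is $\log(L(\omega)/Q(\omega))\in[0,\infty]$. A model of slack zero is a \emph{maximum likelihood model} for $\omega$.
\end{definition}

One might expect the blow-up of the training world to be close to optimal. It can be exponentially far from optimal.

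\begin{example}
Let $\omega$ be an undirected perfect matching on $n$ nodes. Under $B_\omega$, a world isomorphic to $\omega$ has probability $n!/n^n$. Now let each node choose one of $n/2$ classes uniformly, and join distinct nodes in the same class. The probability becomes $2^{n/2}n!/n^n$. So $B_\omega$ has slack at least $(n/2)\log2$.
\end{example}

Let $\omega'\in\Om n$ be arbitrary and $\omega\sim P^{(m)}_{\omega'}$. For a family with parameter $\theta$, the two conditions of Jaeger and Schulte (2018) are
\begin{align}
\E_\omega\big[\arg\max_\theta\log Q_\theta(\omega)\big]&=\arg\max_\theta\log Q_\theta(\omega'),\tag{U}\label{eq:U}\\
\arg\max_\theta\E_\omega\big[\log Q_\theta(\omega)\big]&=\arg\max_\theta\log Q_\theta(\omega').\tag{C}\label{eq:C}
\end{align}
They express unbiasedness and consistency, respectively. In the class of all projective models we take the query probabilities $Q(A)$ as the parameters. The next two sections prove deterministic statements about a single training world. Section~\ref{sec:learning} turns them into quantitative forms of \eqref{eq:C} and \eqref{eq:U}.

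\section{Projectivity and Consistency}
\label{sec:consistency}

We start with the gain obtained by refitting a distribution to its own posterior.

\begin{lemma}\label{lem:em}
Let $F\subseteq X^j$ with $\lambda^j(F)>0$, and let $\mu$ be the mean of $e_x$ under $\lambda^j(\cdot\mid F)$. Then $\mu^j(F)\ge\lambda^j(F)\exp(j\KL\mu\lambda)$.
\end{lemma}

\begin{proof}
Take expectations under $\lambda^j(\cdot\mid F)$. By Jensen's inequality,
\[
\frac{\mu^j(F)}{\lambda^j(F)}\ge\E\prod_{i}\frac{\mu(x_i)}{\lambda(x_i)}\ge\exp\Big(\E\sum_i\log\frac{\mu(x_i)}{\lambda(x_i)}\Big)=\exp(j\KL\mu\lambda).\qedhere
\]
\end{proof}

This controls one coordinate of the posterior. To control $k$ coordinates jointly, we fix some coordinates, reserve weight $1/n$ for each of them, and refit the rest.

\begin{lemma}\label{lem:pin}
Let $F\subseteq X^n$ be invariant under permutations of the coordinates. Suppose that $\lambda^n(F)>0$, and that $\mu^n(F)\le e^\delta\lambda^n(F)$ for every distribution $\mu$ on $X$. Let $\nu_k$ be the law of the first $k$ coordinates under $\lambda^n(\cdot\mid F)$. Then
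\[
\KL{\nu_k}{\lambda^k}\le b(n,k)+k\delta/n\qquad(0\le k\le n).
\]
\end{lemma}

\begin{proof}
Fix $0\le s<n$ and $u\in X^s$ with $\nu_s(u)>0$. Let $F_u=\{z\in X^{n-s}:(u,z)\in F\}$, so that
\[
\lambda^{n-s}(F_u)=\lambda^n(F)\,\nu_s(u)/\lambda^s(u).
\]
Let $\mu_u(y)=\nu_{s+1}(u,y)/\nu_s(u)$. By symmetry, $\mu_u$ is the mean empirical distribution under $\lambda^{n-s}(\cdot\mid F_u)$. Consider the competitor
\[
\lambda_u=\frac1n\sum_{i=1}^s\mathbf 1_{u_i}+\Big(1-\frac sn\Big)\mu_u.
\]
A draw from $\lambda_u$ first selects one of these $s+1$ components. In $n$ draws, each of the first $s$ components is selected exactly once with probability $e^{-b(n,s)}(1-s/n)^{n-s}$. In that case the sample is a permutation of $(u,z)$ with $z\sim\mu_u^{n-s}$. The hypothesis and Lemma~\ref{lem:em} now give
\[
e^\delta\lambda^n(F)\ \ge\ \lambda_u^n(F)\ \ge\ e^{-b(n,s)}\Big(1-\frac sn\Big)^{n-s}\lambda^n(F)\,\frac{\nu_s(u)}{\lambda^s(u)}\,e^{(n-s)\KL{\mu_u}\lambda}.
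\]
Since $-\log(1-s/n)=b(n,s+1)-b(n,s)$, this says that
\begin{equation}\label{eq:pointwise}
\log\frac{\nu_s(u)}{\lambda^s(u)}+(n-s)\KL{\mu_u}\lambda\le b(n,s)+(n-s)\big(b(n,s+1)-b(n,s)\big)+\delta.
\end{equation}
Put $h(s)=\KL{\nu_s}{\lambda^s}$ and $g(s)=h(s)-b(n,s)$. By the chain rule, the left side of \eqref{eq:pointwise} has mean $h(s)+(n-s)(h(s+1)-h(s))$ for $u\sim\nu_s$. Hence
\[
(n-s)\,g(s+1)\le(n-s-1)\,g(s)+\delta.
\]
We have $g(0)=0$ and $(n-s-1)s+n=(n-s)(s+1)$. Induction gives $g(s)\le s\delta/n$.
\end{proof}

\begin{theorem}\label{thm:kl}
Let $Q$ be a projective model with slack $\delta$ for $\omega\in\Om n$, and let $1\le k\le n$. Then
\[
\KL{P^{(k)}_\omega}{Q^{(k)}}\le b(n,k)+\delta.
\]
If $Q$ is dissociated, the term $\delta$ can be replaced by $k\delta/n$.
\end{theorem}

\begin{proof}
Assume $\delta<\infty$, and write $P=P_\omega^{(k)}$.

First let $Q=B_{M,\lambda}$, and let $F=\{x\in X^n:M[x]\cong\omega\}$. This set is permutation invariant. For every $\mu$ we have $\mu^n(F)=c\,B_{M,\mu}(\omega)$, where $c$ is the size of the isomorphism class of $\omega$. Thus Lemma~\ref{lem:pin} applies. Under $\lambda^n(\cdot\mid F)$ the world $M[x]$ is uniform on that class. So the map $y\mapsto M[y]$ on $X^k$ sends $\nu_k$ to $P$, and it sends $\lambda^k$ to $Q^{(k)}$. Data processing gives the bound $b(n,k)+k\delta/n$.

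If $Q$ is dissociated, Lemma~\ref{lem:approx} provides worlds $M_N$ with $B^{(n)}_{M_N}\to Q^{(n)}$. Their slacks tend to $\delta$, and lower semicontinuity gives the same bound for $Q$.

For general $Q$, let $\pi=Q^{(N)}$ and $Q_N=\sum_M\pi(M)B_M$ with $N\ge n$. Write $\delta_N$ and $\delta(M)$ for the slacks of $Q_N$ and $B_M$. The posterior distribution of $M$ is
\[
\pi'(M)=\pi(M)B_M(\omega)/Q_N(\omega)=\pi(M)e^{\delta_N-\delta(M)}.
\]
The joint distributions $\pi'(M)P(\eta)$ and $\pi(M)B_M(\eta)$ have second marginals $P$ and $Q_N^{(k)}$. By data processing and the first case,
\[
\KL P{Q_N^{(k)}}\le\sum_{M:\,\pi'(M)>0}\pi'(M)\Big(\delta_N-\delta(M)+\KL P{B_M^{(k)}}\Big)\le\delta_N+b(n,k).
\]
By Lemma~\ref{lem:approx}, $Q_N^{(n)}\to Q^{(n)}$ and $\delta_N\to\delta$. Lower semicontinuity completes the proof.
\end{proof}

A maximum likelihood model thus asymptotically matches the frequencies of all queries of size $o(\sqrt n)$. For dissociated models and fixed $k$, it is enough to maximize the log-likelihood to within $o(n)$.

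\begin{example}
The bound is attained for all $n$ and $k$. Let all relations be unary, and let the $n$ elements of $\omega$ have pairwise different combinations of attributes. By de Finetti's theorem, the projective models are mixtures of i.i.d.\ models. The maximum likelihood model therefore gives probability $1/n$ to each observed combination, independently for each element. The distribution $P_\omega^{(k)}$ is uniform on $(n)_k$ worlds, each of model probability $n^{-k}$. The relative entropy is exactly $b(n,k)$.
\end{example}

\section{Projectivity and Unbiasedness}
\label{sec:bias}

For a fixed query, Theorem~\ref{thm:kl} and Pinsker's inequality bound the error by $O(n^{-1/2})$. This leaves room for a bias as large as the sampling error. We now reduce the bound to nearly $1/n$.

Until the statement of Theorem~\ref{thm:tv}, fix the following:
\begin{itemize}
\item a world $\omega\in\Om n$ and a query $A\subseteq\Om k$, where $2\le k\le n$;
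\item a world $M$ on a set $X$ of size $N\ge2$, such that $B_M$ has finite slack $\delta$ for $\omega$;
\item the uniform distribution $\lambda$ on $X$, and the number $\Lambda=\log(nN)\ge1$.
\end{itemize}
Let $\Phi=\{x\in X^n:M[x]=\omega\}$. Expectations refer to a uniformly random $x\in\Phi$. For $y\in X^k$, let $f(y)\in[0,1]$ be the fraction of the $k!$ reorderings $y'$ of $y$ for which $M[y']\in A$. The function $f$ is symmetric, and $f(y)$ depends only on $M[y]$. Put
\[
\Psi(\mu)=\int f\,d\mu^k=B_{M,\mu}(A).
\]
Then $\Psi(\lambda)=B_M(A)$. By \eqref{eq:compose}, $\Psi(e_x)=B_\omega(A)$ for \emph{every} $x\in\Phi$.

We pass from $\lambda$ to $e_x$ by revealing $x$ in stages. Ignoring logarithms and powers of $k$, revealing $s$ bits moves the conditional mean of $e_x$ by a squared distance $s/n$. On the other hand, $s$ well-chosen bits confine $e_x$ to a convex set on which $\Psi$ has curvature $1/s$. Each doubling of $s$ therefore contributes about $1/n$. The first lemma bounds the movement.

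\begin{lemma}\label{lem:info}
For every function $T$ on $\Phi$, the conditional mean $\mu_T=\E[e_x\mid T]$ satisfies
\[
\E\,\KL{\mu_T}\lambda\le(\delta+\log|T(\Phi)|)/n.
\]
\end{lemma}

\begin{proof}
Let $F$ be a fibre of $T$, and let $\mu$ be the value of $\mu_T$ on $F$. By Lemma~\ref{lem:em},
\[
e^\delta\lambda^n(\Phi)=L(\omega)\ge\mu^n(\Phi)\ge\mu^n(F)\ge\lambda^n(F)\,e^{n\KL\mu\lambda}.
\]
Thus $n\KL\mu\lambda\le\delta+\log(|\Phi|/|F|)$. The mean of the last term is the entropy of $T$, which is at most $\log|T(\Phi)|$.
\end{proof}

\subsection{Fingerprints}

For a nonempty $F\subseteq\Phi$, let $K(F)$ be the convex hull of $\{e_x:x\in F\}$.

\begin{definition}
The set $F$ is \emph{$s$-resolved} if $X$ has a partition into cells with the following properties.
\begin{itemize}
\item[(i)] Each cell has the same mass under all distributions in $K(F)$.
\item[(ii)] If $y,y'$ lie in the same cell and $\sigma_2,\dots,\sigma_k\in K(F)$, then
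\[
(\sigma_2\otimes\dots\otimes\sigma_k)\{z\in X^{k-1}:f(y,z)\ne f(y',z)\}\le(k-1)/s.
\]
\end{itemize}
\end{definition}

The whole set $\Phi$ is $1$-resolved, using a single cell.

\begin{lemma}\label{lem:finger}
For every integer $s\ge2$ there is a function $T$ on $\Phi$ with $\log|T(\Phi)|\le sk^2\Lambda^2$ whose fibres are all $s$-resolved.
\end{lemma}

\begin{proof}
Let $t=\lfloor sk\log N\rfloor+1\le sk\Lambda$. Given $x\in\Phi$, we construct sets $\Gamma_j\subseteq X^{j+1}$ for $j=k,\dots,1$, starting from
\[
\Gamma_k=\{(y,y',z_2,\dots,z_k):f(y,z_2,\dots,z_k)\ne f(y',z_2,\dots,z_k)\}.
\]
Suppose that $\Gamma_j$ is defined and $j\ge2$. It has at most $N^k$ sections $\{z:(p,z)\in\Gamma_j\}$, one for each $p\in X^j$. Choose a list $I_j\in[n]^t$ such that $\{x_i:i\in I_j\}$ meets every section of $e_x$-mass greater than $1/s$. Such a list exists, because a random list fails with probability at most $N^ke^{-t/s}<1$. Then set
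\[
\Gamma_{j-1}=\{p\in X^j:(p,x_i)\in\Gamma_j\text{ for some }i\in I_j\}.
\]
The \emph{fingerprint} $T(x)$ records the lists $((i,x_i))_{i\in I_j}$ for $j=2,\dots,k$. It takes at most $(nN)^{(k-1)t}$ values, as required, and it determines all the sets $\Gamma_j$.

Fix a fibre $F$, and let $Z=\prod_{j=2}^k\{x_i:i\in I_j\}$, which is the same for all $x\in F$. Put $y$ and $y'$ in the same cell if $f(y,\cdot)$ and $f(y',\cdot)$ agree on $Z$. Equivalently, $(y,y')\notin\Gamma_1$.

For (i), let $v\in[n]$ and $x\in F$. The cell of $x_v$ is determined by the numbers $f(x_v,x_{i_2},\dots,x_{i_k})$ with $i_j\in I_j$. By \eqref{eq:compose}, each of these depends only on $\omega[v,i_2,\dots,i_k]$. So the cell of $x_v$ is the same for all $x\in F$, and (i) follows.

For (ii), suppose that $p\notin\Gamma_{j-1}$. The section of $\Gamma_j$ at $p$ then misses the points recorded for $I_j$. Hence it has $e_x$-mass at most $1/s$ for every $x\in F$, and therefore $\sigma_j$-mass at most $1/s$. Start from $(y,y')\notin\Gamma_1$ and append independent points $z_j\sim\sigma_j$ one at a time. By a union bound over the $k-1$ steps, the final tuple lies in $\Gamma_k$ with probability at most $(k-1)/s$.
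\end{proof}

\begin{lemma}\label{lem:flat}
If $F$ is $s$-resolved and $\mu,\mu'\in K(F)$, then
\[
\Big|\Psi(\mu')-\Psi(\mu)-k\int f\,d\big((\mu'-\mu)\otimes\mu^{k-1}\big)\Big|\le\frac{4k^3}s\,\KL{\mu'}\mu.
\]
\end{lemma}

\begin{proof}
Put $\xi=\mu'-\mu$. By Taylor's theorem there is a distribution $\sigma$ on the segment from $\mu$ to $\mu'$ such that the expression inside the absolute value equals
\[
\binom k2\sum_{y,z}W(y,z)\xi(y)\xi(z),\qquad\text{where }W(y,z)=\int f(y,z,\cdot)\,d\sigma^{k-2}.
\]
Let $\rho=(\mu+\mu')/2$. We work on the support of $\rho$ and put $\varphi=\xi/\rho$. Let $\Pi$ be the operator that averages a function over each cell with respect to $\rho$. Let $V$ be the symmetric kernel obtained by applying $\mathrm{Id}-\Pi$ to both arguments of $W$. By (i) we have $\Pi\varphi=0$. Since $\Pi$ is self-adjoint on $L^2(\rho)$,
\[
\sum_{y,z}W(y,z)\xi(y)\xi(z)=\sum_{y,z}V(y,z)\varphi(y)\varphi(z)\rho(y)\rho(z).
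\]

Both $\rho$ and $\sigma$ lie in $K(F)$. By (ii), the rows $W(y,\cdot)$ and $W(y',\cdot)$ differ by at most $(k-1)/s$ in $L^1(\rho)$ whenever $y,y'$ share a cell. After $\mathrm{Id}-\Pi$ is applied to the first argument, every row therefore has norm at most $(k-1)/s$. Applying it to the second argument at most doubles this norm. Thus $\sum_z|V(y,z)|\rho(z)\le2k/s$ for every $y$.

Now use $|\varphi(y)\varphi(z)|\le(\varphi(y)^2+\varphi(z)^2)/2$ and the symmetry of $V$. The double sum is at most $(2k/s)\sum_y\varphi(y)^2\rho(y)$ in absolute value. Finally,
\[
\sum_y\varphi(y)^2\rho(y)=2\sum_y\frac{(\mu'(y)-\mu(y))^2}{\mu'(y)+\mu(y)}\le4\sum_y\big(\sqrt{\mu'(y)}-\sqrt{\mu(y)}\big)^2\le4\KL{\mu'}\mu.
\]
Multiplying by $\binom k2\cdot2k/s\le k^3/s$ gives the claim.
\end{proof}

\subsection{Combining the Scales}

\begin{lemma}\label{lem:chain}
With $J=\lceil\log_2n\rceil$,
\[
|B_M(A)-P^{(k)}_\omega(A)|\le18(J+1)k^5\Lambda^2/n+\min(\delta,1).
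\]
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Let $T_0$ be constant. For $1\le j\le J$ let $T_j$ be given by Lemma~\ref{lem:finger} with $s=2^j$, and let $T_{J+1}(x)=x$. Then $\log|T_j(\Phi)|\le2^jk^2\Lambda^2$ for all $j\le J+1$. For the last index this holds because $\log|\Phi|\le n\log N$.

The distributions $\mu_j=\E[e_x\mid T_0,\dots,T_j]$ form a martingale with $\mu_{J+1}=e_x$. The martingale property and Lemma~\ref{lem:info}, applied to $(T_0,\dots,T_{j+1})$, give
\[
\E\,\KL{\mu_{j+1}}{\mu_j}=\E\,\KL{\mu_{j+1}}\lambda-\E\,\KL{\mu_j}\lambda\le\frac{\delta+4\cdot2^jk^2\Lambda^2}n\qquad(0\le j\le J).
\]
Both $\mu_j$ and $\mu_{j+1}$ lie in $K(F)$, where $F$ is the fibre of $T_j$ containing $x$. This fibre is $2^j$-resolved, so Lemma~\ref{lem:flat} applies. The linear term in that lemma has conditional mean zero given $T_0,\dots,T_j$. Summing over $j$, we obtain
\[
|B_\omega(A)-\Psi(\mu_0)|=|\E\Psi(\mu_{J+1})-\Psi(\mu_0)|\le\sum_{j=0}^J\frac{4k^3}{2^j}\cdot\frac{\delta+4\cdot2^jk^2\Lambda^2}n\le\frac{8k^3+16(J+1)k^5\Lambda^2}n.
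\]
Lemma~\ref{lem:info} for $T_0$ gives $\KL{\mu_0}\lambda\le\delta/n$. Hence
\[
|\Psi(\mu_0)-B_M(A)|\le\TV(\mu_0^k,\lambda^k)\le\sqrt{k\delta/(2n)}\le\delta+k/(8n).
\]
Add these two bounds and \eqref{eq:birthday}, and note that $8k^3+k/8+k^2/2\le2(J+1)k^5\Lambda^2$.
\end{proof}

\begin{theorem}\label{thm:tv}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $1\le k\le n$, and let $Q$ be a projective model with slack $\delta$ for $\omega\in\Om n$. Then
\[
\TV(Q^{(k)},P^{(k)}_\omega)\le C\,\frac{k^5\log^3n}n+2\delta.
\]
\end{theorem}

\begin{proof}
The case $k=1$ follows from $k=2$ by marginalizing, so let $k\ge2$. Take $N=n^3$ and $M\sim Q^{(N)}$, and let $\delta(M)$ be the slack of $B_M$. By Lemma~\ref{lem:approx},
\[
\E\,e^{-\delta(M)}=\frac{\E B_M(\omega)}{L(\omega)}\ge e^{-\delta}\Big(1-\frac1{2n}\Big)\ge1-\delta-\frac1{2n}.
\]
Since $\min(u,1)\le2(1-e^{-u})$ on $[0,\infty]$, we get $\E\min(\delta(M),1)\le2\delta+1/n$. The bound of Lemma~\ref{lem:chain} holds trivially when the slack is infinite, so we may average it over $M$. Together with Lemma~\ref{lem:approx} this gives, for every query $A$,
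\[
|Q(A)-P_\omega^{(k)}(A)|\le\frac{k^2}{2n^3}+\frac{18(J+1)k^5(4\log n)^2}n+\frac1n+2\delta.\qedhere
\]
\end{proof}

\subsection{Discussion}

For a fixed query, the maximum likelihood estimate and the observed frequency differ by $o(n^{-1/2})$, uniformly over all worlds. Every limit theorem for subgraph frequencies at scale $n^{-1/2}$ (for example Bickel, Chen, and Levina 2011) therefore transfers to the unrestricted maximum likelihood estimator.

The theorem also locates the solutions of the inducibility problem. The \emph{induced density} of a $k$-node graph in a graph or graphon is the probability that a random $k$-node sample is isomorphic to it.

\begin{corollary}
Let $H$ be a simple graph on $n\ge2$ nodes, and let $W$ be any graphon that maximizes the induced density of $H$. For every graph $G$ on $k\le n$ nodes, the induced densities of $G$ in $W$ and in $H$ differ by at most $Ck^5\log^3n/n$.
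\end{corollary}

\begin{proof}
Regard $H$ as a world for one binary relation. By Lemma~\ref{lem:approx}, $L(H)=\sup_MB_M(H)$. Deleting the loops and the unreciprocated edges of $M$ preserves every tuple $x$ with $M[x]=H$. So the supremum can be restricted to simple graphs $M$, and their blow-up models are given by graphons. Hence the model given by $W$ has slack zero, and Theorem~\ref{thm:tv} applies.
\end{proof}

\section{Learning from Sub-Networks}
\label{sec:learning}

Let $\omega'\in\Om n$ be any world, let $2\le m\le n$, and let $\omega\sim P^{(m)}_{\omega'}$. For each $\omega$ choose any maximum likelihood model $Q^*=Q^*_\omega$. Let $Q^{**}$ be any maximum likelihood model for $\omega'$.

\begin{theorem}\label{thm:learn}
There is an absolute constant $C'$ such that the following hold for every query $A$ of size $k\le m$, with $\beta=C'k^5\log^3m/m$.
\begin{itemize}
\item[(a)] $|\E_\omega Q^*(A)-Q^{**}(A)|\le\beta$.
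\item[(b)] $\Pr\big(|Q^*(A)-Q^{**}(A)|>\beta+t\big)\le2\exp(-2mt^2/k^2)$ for all $t>0$.
\item[(c)] $\E_\omega\log Q^{**}(\omega)\ge\E_\omega\log R(\omega)-b(n,m)$ for every distribution $R$ on $\Om m$. Moreover, if $Q$ maximizes $\E_\omega\log Q(\omega)$ among projective models, then $\TV(Q^{(m)},Q^{**(m)})\le\sqrt{2b(n,m)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $n\ge m\ge2$ we have $\log^3n/n\le9\log^3m/m$. With $C'=10C$, Theorem~\ref{thm:tv} gives
\[
|Q^*(A)-P^{(k)}_\omega(A)|+|Q^{**}(A)-P^{(k)}_{\omega'}(A)|\le\beta.
\]
Since $\E_\omega P^{(k)}_\omega=P^{(k)}_{\omega'}$, this proves (a).

For (b), expose the $m$ sampled elements one at a time. Given two choices for the next element, couple the continuations by transposing these two elements. The resulting sampled sets differ in at most one element, which changes $P_\omega^{(k)}(A)$ by at most $k/m$. Each increment of the Doob martingale of $P_\omega^{(k)}(A)$ thus has conditional range at most $k/m$. The Azuma--Hoeffding inequality gives (b).

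For (c), $\E_\omega\log R(\omega)$ equals $-\KL{P^{(m)}_{\omega'}}R$ plus a constant that does not depend on $R$. The first claim is therefore Theorem~\ref{thm:kl}. A maximizer $Q$ does at least as well as $Q^{**}$, so both have relative entropy at most $b(n,m)$. Apply Pinsker's inequality twice.
\end{proof}

Parts (a) and (c) are the quantitative forms of \eqref{eq:U} and \eqref{eq:C}. The bias in (a) cannot be of smaller order than $1/m$.

\begin{example}
Let the signature consist of one attribute \emph{red}, and let half of the elements of $\omega'$ be red. If $\omega$ has $j$ red elements, de Finetti's theorem shows that $Q^*$ colors elements red independently with probability $j/m$. Let $A$ say that exactly one of two elements is red. Then $Q^*(A)=(1-1/m)P^{(2)}_\omega(A)$ and $Q^{**}(A)=1/2$, while $P^{(2)}_{\omega'}(A)=n/(2(n-1))$. Hence
\[
Q^{**}(A)-\E_\omega Q^*(A)=\frac{n-m}{2m(n-1)},\qquad P^{(2)}_{\omega'}(A)-Q^{**}(A)=\frac1{2(n-1)}.
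\]
So the rates in Theorems~\ref{thm:tv} and~\ref{thm:learn}(a) are optimal up to the logarithmic factor.
\end{example}

\subsection{Query Size and Sample Size}

Theorem~\ref{thm:learn}(b) treats one query at a time. We now ask when all queries of size $k$ are learned at once. Let $d(k)$ be the number of ground atoms over $[k]$ that mention a given element. It is the sum of $k^a-(k-1)^a$ over the relations, where $a$ is the arity. Exactly $d(k)+d(k-1)+\dots+d(k-j+1)$ atoms mention at least one of $j$ given elements.

\begin{theorem}\label{thm:horizon}
Fix a signature with a relation of arity at least two, and fix $0<\epsilon<1$. Let $k\to\infty$ and $m=m(k)$.
\begin{itemize}
\item[(a)] If $m\ge2^{(1+\epsilon)d(k)}$, then $\E_\omega\TV(Q^{*(k)},Q^{**(k)})\to0$, uniformly in $n\ge m$ and $\omega'\in\Om n$.
\item[(b)] If $m\le2^{(1-\epsilon)d(k)}$, then there is $n=n(k)$ such that every learner $\omega\mapsto R_\omega$, returning distributions on $\Om k$, has $\E_\omega\TV(R_\omega,Q^{**(k)})\ge1-o(1)$ for some $\omega'\in\Om n$.
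\end{itemize}
\end{theorem}

\begin{proof}
Write $d=d(k)$, and note that $d\ge k$.

(a) Let $p=P^{(k)}_{\omega'}$ and $\hat p=P^{(k)}_\omega$. Since $k^2/m\to0$, by Theorem~\ref{thm:kl} it suffices to show that $\E\,\TV(\hat p,p)\to0$. For $\eta\in\Om k$, the quantity $\E[\hat p(\eta)^2]$ is the probability that $\omega[i]=\omega[i']=\eta$ for independent uniform injective tuples $i,i'\in[m]^k$.

Fix $i,i'$ with $j$ common elements, and let $U$ list the $k-j$ positions of $i'$ whose entries do not occur in $i$. Given the elements of $\omega'$ sampled at $i$, those sampled at $i'_U$ form a uniform injective tuple among the other $n-k$ elements. Therefore
\[
\Pr(\omega[i]=\omega[i']=\eta)\le\gamma\,p(\eta)\,P^{(k-j)}_{\omega'}(\eta[U]),\qquad\gamma=\frac{(n)_k}{(n-k)_k}=1+o(1).
\]
Each value of $\eta[U]$ has at most $2^{jd}$ extensions $\eta$. Now average over $i,i'$. Any $u$ given entries of $i'$ all occur in $i$ with probability at most $(k/m)^u$. Expanding $(1+2^d)^j$ over subsets of the common elements gives
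\[
\sum_{\eta:\,p(\eta)>0}\frac{\E[\hat p(\eta)^2]}{p(\eta)}\le\gamma\,\E(1+2^d)^j\le\gamma\Big(1+\frac{k2^d}m\Big)^k=1+o(1).
\]
The left side is $1+\E\sum_\eta(\hat p(\eta)-p(\eta))^2/p(\eta)$. The Cauchy--Schwarz inequality finishes the proof.

(b) The function $d(\cdot)$ is a polynomial and is increasing on the positive integers. So we can fix a rational $0<\alpha<1/2$ with $d(k-j)\ge(1-\epsilon/2)d$ for all $j\le2\alpha k$ and all large $k$. Let $X$ be the disjoint union of sets $X_0$ and $X_1$ of sizes $k^3$ and $k^3m$. Let $\lambda$ spread mass $1-\alpha$ uniformly on $X_0$ and mass $\alpha$ uniformly on $X_1$. Let $M$ be a uniformly random world on $X$, and let $x\sim\lambda^m$ be independent of $M$. We first give the learner the world $M[x]$, and call its output $R$.

Call $y\in X^k$ \emph{fresh} if it is injective, the number $j$ of its entries in $X_1$ lies between $\alpha k/2$ and $2\alpha k$, and none of these $j$ entries occurs in $x$. By union bounds and the law of large numbers, the fresh tuples have $\lambda^k$-mass $1-o(1)$, uniformly in $x$. So the query $A=\{M[y]:y\text{ is fresh}\}$ has $B_{M,\lambda}(A)=1-o(1)$.

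Fix $x$ and a fresh $y$. At least $j(1-\epsilon/2)d$ atoms of $M[y]$ involve one of its $j$ entries in $X_1$. These atoms are independent fair coins, independent of $M[x]$. Hence $\E[R(M[y])\mid x]\le2^{-j(1-\epsilon/2)d}$. There are $\binom kjk^{3k}m^j$ tuples with $j$ entries in $X_1$, so
\[
\E R(A)\le\sum_{\alpha k/2\le j\le2\alpha k}\binom kjk^{3k}\,2^{-j\epsilon d/2}\le2^kk^{3k}\,2^{-\alpha\epsilon kd/4}=o(1).
\]
Thus $\E\,\TV(R,B^{(k)}_{M,\lambda})\ge1-o(1)$.

To obtain a finite population, choose $n\ge(km)^3$ and $z\in X^n$ with $e_z=\lambda$, and set $\omega'=M[z]$. Then $B_{\omega'}=B_{M,\lambda}$. By \eqref{eq:birthday}, $P^{(m)}_{\omega'}$ is within $o(1)$ of the law of $M[x]$ given $M$. By \eqref{eq:birthday} and Theorem~\ref{thm:kl}, $Q^{**(k)}$ is within $o(1)$ of $B^{(k)}_{M,\lambda}$. The claimed bound therefore holds on average over $M$, and hence for some $M$.
\end{proof}

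For one binary relation, $d(k)=2k-1$. From $m$ sampled nodes, maximum likelihood then learns all queries on up to $(\frac12-o(1))\log_2m$ nodes, and no learner improves the constant $\frac12$ in the worst case.

\subsection{A Directed Model Example}

The results apply to parametric families with sufficiently many latent classes.

\begin{example}
Consider block models with $q$ latent classes. Each element draws a class independently. Each ground atom is then true independently, with a probability that depends on its relation and on the classes of its arguments. This is a relational Bayesian network with $\lceil\log_2q\rceil$ latent attributes and no combination functions, so it lies in the projective fragment of Jaeger and Schulte (2018).

The family contains $B_M$ for every $M\in\Om q$. Let $q\ge n^3$, and apply Lemma~\ref{lem:approx} to an unrestricted maximum likelihood model. It follows that, for any world of size at most $n$, each maximum likelihood member of the family has slack at most $b(q,n)\le1/n$. Theorem~\ref{thm:learn} therefore also holds when $Q^*$ and $Q^{**}$ are learned within this family. One only has to enlarge $C'$ and, in part (c), replace $b(n,m)$ by $b(n,m)+m/n^2$.
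\end{example}

Some richness assumption is necessary. In the shared-parameter counterexample of Jaeger and Schulte (2018), the expected log-likelihood of two-element samples under the full-data estimate tends to $-\infty$ as $n$ grows. The analogue of Theorem~\ref{thm:learn}(c) thus fails for that one-parameter family.

\section{Conclusion}

Maximizing the likelihood over all projective models reproduces the substructure frequencies of the data almost exactly. As a consequence, a random sub-network and the network that contains it lead to nearly the same predictions, whatever that network is. The results concern global and near-global maximizers, and do not provide an efficient way of finding them.

Several questions remain. (1) Can the error term in Theorem~\ref{thm:tv} be lowered to $O(k^2/n)$? (2) How few latent classes suffice for the same guarantees, and which penalties on their number preserve them? (3) The proofs compare a blow-up model only with reweightings of itself. Can these comparisons be turned into an efficient local search? (4) Are there analogous results for sampling mechanisms that follow the edges of the network?

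\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balogh, J.; Morris, R.; and Samotij, W. 2015. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28.
\item Baum, L. E., and Eagon, J. A. 1967. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. \emph{Bull. Amer. Math. Soc.} 73.
\item Bickel, P. J.; Chen, A.; and Levina, E. 2011. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39.
\item Bickel, P. J.; Choi, D.; Chang, X.; and Zhang, H. 2013. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} 41.
\item Bodn\'ar, L.; Gao, J.; Le\'on, J.; Liu, X.; Pikhurko, O.; and Sun, S. 2026. The inducibility of 6-vertex graphs. arXiv:2606.00290.
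\item Chao, T.-W., and Yu, H.-H. H. 2024. When entropy meets Tur\'an: new proofs and a hypergraph Tur\'an theorem. arXiv preprint.
\item Csisz\'ar, I. 1984. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12.
\item Hatami, H.; Hirst, J.; and Norine, S. 2014. The inducibility of blow-up graphs. \emph{J. Combin. Theory Ser. B} 109.
\item Jaeger, M., and Schulte, O. 2018. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.
\item Jaeger, M., and Schulte, O. 2020. A complete characterization of projectivity for statistical relational models. In \emph{IJCAI}.
\item Kiefer, J., and Wolfowitz, J. 1976. Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34.
\item Ku\v{z}elka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In \emph{AAAI}.
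\item Nenadov, R. 2024. Probabilistic hypergraph containers. \emph{Israel J. Math.}
\item Pippenger, N., and Golumbic, M. C. 1975. The inducibility of graphs. \emph{J. Combin. Theory Ser. B} 19.
\item Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.
\item Saxton, D., and Thomason, A. 2015. Hypergraph containers. \emph{Invent. Math.} 201.
\item Shalizi, C. R., and Rinaldo, A. 2013. Consistency under sampling of exponential random graph models. \emph{Ann. Statist.} 41.
\item Weitk\"amper, F. 2022. Probabilities of the third type: Statistical relational learning and reasoning with relative frequencies. arXiv:2202.10367.
\item Wolfe, P. J., and Olhede, S. C. 2013. Nonparametric graphon estimation. arXiv:1309.5936.
\item Yuster, R. 2019. On the exact maximum induced density of almost all graphs and their inducibility. \emph{J. Combin. Theory Ser. B} 136.
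\end{list}

\end{document}
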